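# A Short Proof of the Iterated Central Limit Theorems for Minimum Hellinger Distance Estimation after Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Vidyashankar, Diao and Ahmed showed that the minimum Hellinger distance estimator from randomly projected location-scale data has the same efficient Gaussian limit in either order of two limits: the number of groups tends to infinity, and the variance of the sensing variables tends to zero. We give a short, self-contained proof under a subset of their smoothness, tail and bandwidth conditions. As in their proof, the score condition is taken with absolute values and smoothness is required in the observation as well as in the parameter. The main step centers the square root of the kernel estimate at the smoothed square root of the true density, so that one derivative in the observation suffices. The second order of limits needs no new expansion and none of the six conditions comparing the compressed and limiting models. We state it with an upper limit, so that minimizers need not be unique.

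**Keywords:** compressed data; Hellinger distance; representation formula; iterated limits; asymptotic normality; location-scale family

## 1. Introduction

When a data stream is too large to store, one may divide it into $B$ groups and keep a few randomly weighted sums from each. Li, Vidyashankar, Diao and Ahmed [1] proposed estimating location and scale from such sums by the minimum Hellinger distance estimator (MHDE). Their weights have mean one and variance $\gamma^2$. Their main theorem ([1], Theorem 1) identifies the limit distribution when $B\to\infty$ and then $\gamma\to0$. Its companion ([1], Theorem 2) treats the opposite order. The two orders are analyzed separately, through seven lemmas and two propositions.

The underlying method is due to Beran [2], who linearized the minimum distance functional and then the square root of a kernel estimate. Tamura and Boos [3] handled unbounded support by truncation. Cheng and Vidyashankar [4] developed the version used in [1]. These are the works closest to ours. Later treatments cover conditional models [5], general disparities [6] and survey samples [7]. Hjort [8] avoids kernel smoothing by fitting a larger parametric model, which gives a different estimator.

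The aim of this paper is a simpler proof of both theorems. We keep Beran's linearization and the truncation of [3], and make three changes.

1. We center the root of the kernel estimate at the *smoothed root* of the true density. The bias becomes an inner product of two first differences, and the whole tail is removed by one application of the Cauchy–Schwarz inequality.
2. We use the orthogonality of the residual at a nearest point directly. No convergence of a random Hessian has to be proved.
3. We observe that the compressed model always converges in total variation as $\gamma\to0$, uniformly on the compact parameter set. The second theorem then follows from the case $\gamma=0$ by the standard fact that limits of minimizers are minimizers. This replaces Lemmas 5–7 of [1].

The bias estimate in the first item is an instance of a known principle: in a linear functional of a kernel estimate, the smoothness of the two factors adds. See Bickel and Ritov [9] and Ichimura and Newey ([10], Section 5.1). No result from the cited papers is assumed in our proofs.

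Section 2 fixes notation. Section 3 describes the compressed model and contains the theorems and their proofs. Section 4 discusses two of the assumptions, and Section 5 concludes.

## 2. Background on Minimum Hellinger Distance Estimation

Write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R)$, and $\langle\varphi,\psi\rangle=\int\varphi\psi$. Vectors and matrices are integrated entrywise, and $|\cdot|$ is the Euclidean norm of their entries. A dot denotes differentiation in the parameter $\theta$, and a prime denotes differentiation in the observation $y$.

Given densities $h_\theta$ and a density estimate $g$, an MHDE is a minimizer of $\|\sqrt g-\sqrt{h_\theta}\|_2$. It thus corresponds to a nearest point to $\sqrt g$ on a surface in $L_2$.

We use two elementary facts. For numbers $p\ge0$ and $h>0$,

$$(\sqrt p-\sqrt h)^2\le\min\{|p-h|,\ (p-h)^2/h\}.\tag{1}$$

The first bound also holds for $h=0$. For a continuously differentiable $\varphi$, Minkowski's inequality gives

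$$\|\varphi(\cdot-t)-\varphi\|_p\le|t|\,\|\varphi'\|_p .\tag{2}$$

## 3. Hellinger Distance Theory for Compressed Data

### 3.1. Random Projections

The setting is that of [1]. Fix $J\ge1$. The observations $X_{jl}$, $1\le j\le J$, $1\le l\le B$, are i.i.d. with density $\sigma^{-1}f((x-\mu)/\sigma)$. The parameter $\theta=(\mu,\sigma)^\top$ ranges over a compact set $\Theta\subset\mathbb R\times(0,\infty)$, and the true value $\theta^*$ is an interior point.

The sensing variables $r_{jl}$ are i.i.d. and independent of the observations, with mean $1$ and variance $\gamma^2$. They have a density if $\gamma>0$. The compressed observations are

$$Y_l=\sum_{j=1}^J a_{jl}X_{jl},\qquad a_{jl}=\frac{r_{jl}}{(\sum_k r_{kl}^2)^{1/2}} .$$

The theorems concern one row $i$ of the sensing matrix at a time, so we omit that index. Our $\gamma$ is the $\gamma_0$ of [1].

Let $h_{\theta,\gamma}$ be the density of $Y_l$, and put $s_{\theta,\gamma}=h_{\theta,\gamma}^{1/2}$. The following uniform convergence is imposed as condition (6) in [1]. It holds for every $f$.

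**Proposition 1.** *For each $\gamma\ge0$, the map $\theta\mapsto s_{\theta,\gamma}$ is continuous into $L_2$. Moreover, as $\gamma\to0$,*

$$\sup_{\theta\in\Theta}\|s_{\theta,\gamma}-s_{\theta,0}\|_2^2\le\sup_{\theta\in\Theta}\|h_{\theta,\gamma}-h_{\theta,0}\|_1\to0 .$$

**Proof.** For $a\ne0$, let $f_{a,\theta}$ be the density of $aX_{11}$. Given the weights, the density of $Y_1$ is the convolution of the $f_{a_{j1},\theta}$. Replacing its factors one at a time gives

$$\|h_{\theta,\gamma}-h_{\vartheta,\gamma}\|_1\le J\|f_{1,\theta}-f_{1,\vartheta}\|_1,\qquad \|h_{\theta,\gamma}-h_{\theta,0}\|_1\le J\,\mathbf E\,\delta(a_{11}),$$

where $\delta(a)=\sup_\theta\|f_{a,\theta}-f_{J^{-1/2},\theta}\|_1\le2$. Translations and dilations act continuously on $L_1$. This proves the first assertion and, as $\Theta$ is compact, shows that $\delta(a)\to0$ when $a\to J^{-1/2}$. Finally, $a_{11}\to J^{-1/2}$ in probability by Chebyshev's inequality. □

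### 3.2. The Estimator

For a kernel $K$ and a bandwidth $c=c_B$, let

$$g_{B,\gamma}(y)=\frac1{Bc}\sum_{l=1}^BK\Big(\frac{y-Y_l}{c}\Big),\qquad \hat\theta_{B,\gamma}\in\operatorname*{argmin}_{\theta\in\Theta}\|\sqrt{g_{B,\gamma}}-s_{\theta,\gamma}\|_2 .$$

A minimizer exists by Proposition 1, and any measurable choice is allowed.

The score is $u_{\theta,\gamma}=\nabla_\theta\log h_{\theta,\gamma}$. We suppress $\gamma$ when it is fixed, and we suppress $\theta$ when it equals $\theta^*$. With this convention, put

$$\rho=\dot s=\tfrac12us,\qquad I_\gamma=\int uu^\top h=4\int\rho\rho^\top .$$

As in [1], the Fisher information $I_0$ is taken to exist and be invertible, and $G$ denotes a $N(0,I_0^{-1})$ vector.

### 3.3. Main Result

We list the parts of the conditions of [1] that we use, with their original labels.

**Kernel assumptions**

**(B1)** $K$ is a symmetric probability density in $L_2$ with compact support.

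**(B2)** $c\to0$, $\sqrt B\,c\to\infty$ and $\sqrt B\,c^2\to0$.

**Model assumptions, for a given $\gamma$**

**(S)** For $\theta$ near $\theta^*$, the density $h_\theta$ is positive and continuous in $y$. No $\theta\ne\theta^*$ gives the same distribution as $\theta^*$.

**(D1)** $h_\theta(y)$ is twice continuously differentiable in $\theta$.

**Regularity conditions, for a given $\gamma$**

**(M1)** The function $y\mapsto u(y)s(y)$ is continuously differentiable and belongs to $L_2$.

**(M2)** $\|\dot u_\theta s_\theta\|_2$ is bounded for $\theta$ near $\theta^*$.

**(M3)** $\|u_\theta u_\theta^\top s_\theta\|_2$ is bounded for $\theta$ near $\theta^*$.

For some $\alpha_B\to\infty$ and $M<\infty$, with $W=[-\alpha_B,\alpha_B]$:

**(M4)** $B\sup_{t\in\operatorname{Supp}K}\mathbf P(Y_1-ct\notin W)\to0$.

**(M5)** $h(y-ct)\le Mh(y)$ for all $B$, $y\in W$ and $t\in\operatorname{Supp}K$.

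**(M6)** $(\sqrt B\,c)^{-1}\int_W|u|\to0$.

**Assumption comparing the models**

**(O1)** At $\theta=\theta^*$, $u_{\theta,\gamma}u_{\theta,\gamma}^\top s_{\theta,\gamma}\to u_{\theta,0}u_{\theta,0}^\top s_{\theta,0}$ in $L_2$ as $\gamma\to0$.

**Theorem 1.** *Assume (B1)–(B2) and (O1). Assume (S), (D1) and (M1)–(M6) for each sufficiently small $\gamma>0$, with no uniformity in $\gamma$. Then, for every $x\in\mathbb R^2$,*

$$\lim_{\gamma\to0}\lim_{B\to\infty}\mathbf P\big(\sqrt B(\hat\theta_{B,\gamma}-\theta^*)\le x\big)=\mathbf P(G\le x).$$

We first relate these assumptions to their printed form in [1].

- Condition (S) collects standing assumptions. Continuity and identifiability come from Proposition 1 of [1], and positivity is presupposed by the score and by the ratio in its (M5). Under (S), the centering $\theta^*(\gamma_0)$ of [1] equals $\theta^*$.
- We read the differentiability in (M1) as referring to $y$, since pointwise differentiability in $\theta$ already follows from (D1). The proof in [1] uses two derivatives of $h$ in $y$, in its Equation (20). Section 4 shows that this property may be used instead.
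- Conditions (M2) and (M3) follow from the $L_2$ continuity at $\theta^*$ assumed in [1].
- Condition (M6) is printed in [1] without the absolute value, but is applied with it after Equations (19) and (21) there. We use the form that is applied.

Conditions (D2), (M7), (O2) and the second half of (M6) in [1] are not needed.

### 3.4. Representation Formula and Proof

In the next three lemmas, $\gamma\ge0$ is fixed, and (B1)–(B2), (S), (D1) and (M1)–(M6) hold. Constants $C$ may depend on $\gamma$ but not on $B$. The first lemma is a version of Beran's linearization [2]. It reduces the problem to the single statistic $\langle\rho,\sqrt{g_B}\rangle$.

**Lemma 1.** *We have $\langle\rho,s\rangle=0$. If $I=I_\gamma$ is invertible, there are $C,\varepsilon_0>0$ with the following property. Whenever $\varepsilon=\|\varphi-s\|_2<\varepsilon_0$, every minimizer $\theta$ of $\|\varphi-s_\theta\|_2$ satisfies*

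$$|\theta-\theta^*-L|\le C\varepsilon|L|,\qquad\text{where } L=4I^{-1}\langle\rho,\varphi\rangle .$$

**Proof.** By (M2) and (M3), $\ddot s_\theta=\frac12\dot u_\theta s_\theta+\frac14u_\theta u_\theta^\top s_\theta$ is bounded in $L_2$ near $\theta^*$. Taylor's formula with integral remainder shows that $\theta\mapsto s_\theta$ is differentiable in $L_2$ there. With $\Delta=\theta-\theta^*$, it also gives

$$\|\dot s_\theta-\rho\|_2=O(|\Delta|),\qquad\|s_\theta-s-\rho^\top\Delta\|_2=O(|\Delta|^2).\tag{3}$$

Differentiating $\|s_\theta\|_2^2=1$ yields $\langle\rho,s\rangle=0$.

If $I$ is invertible, (3) gives $|\Delta|\le C\|s_\theta-s\|_2$ near $\theta^*$. Continuity, identifiability and compactness extend this inequality to $\Theta$. A minimizer has $\|\varphi-s_\theta\|_2\le\varepsilon$, so $|\Delta|\le2C\varepsilon$. For small $\varepsilon$ it is therefore an interior point, and $\langle\dot s_\theta,\varphi-s_\theta\rangle=0$. Hence, by (3),

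$$\langle\rho,\varphi\rangle=\langle\rho,s_\theta-s\rangle+\langle\rho-\dot s_\theta,\varphi-s_\theta\rangle=\tfrac14I\Delta+O(\varepsilon|\Delta|).$$

Thus $|\Delta-L|\le C\varepsilon|\Delta|$. For small $\varepsilon$ this implies $|\Delta|\le2|L|$, and the claim follows. □

The next lemma converts smoothness in $\theta$ into smoothness in $y$.

**Lemma 2.** *Let $w=h^{1/4}$. Then $\rho$, $s$ and $w$ are continuously differentiable, with $\rho',s'\in L_2$ and $w'\in L_4$.*

**Proof.** Multiplying $\theta$ by $\lambda>0$ multiplies $Y_1$ by $\lambda$ in distribution. Therefore

$$s_\theta(\lambda y)=\lambda^{-1/2}s_{\theta/\lambda}(y),\qquad \dot s_\theta(\lambda y)=\lambda^{-3/2}\dot s_{\theta/\lambda}(y).$$

Differentiating at $\lambda=1$ gives, for $y\ne0$,

$$ys'=-\tfrac12s-\rho^\top\theta^*,\qquad y\rho'=-\tfrac32\rho-\ddot s\,\theta^*.\tag{4}$$

On $|y|\ge1$ it follows that

$$|\rho'|\le C(|\rho|+|\ddot s|),\qquad|s'|\le C(1+|u|)s,\qquad|w'|\le C(1+|u|)w .$$

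These bounds have the required integrability, because $\rho,\ddot s\in L_2$ and $\int|u|^4h<\infty$ by (M3).

On $[-1,1]$ it suffices that the derivatives exist and are continuous. For $\rho$ this is (M1). The first identity in (4) says that $\partial_v\{v\,s(v^2y)\}=-2\rho(v^2y)^\top\theta^*$, so

$$s(y)=-2\int_0^1\rho(v^2y)^\top\theta^*\,dv .$$

Thus $s$ is continuously differentiable on $\mathbb R$, and so is $w=\sqrt s$, since $s>0$. □

We come to the main step.

**Lemma 3.** *As $B\to\infty$, $\|\sqrt{g_B}-s\|_2\to0$ in probability, and*

$$4\sqrt B\,\langle\rho,\sqrt{g_B}\rangle=\frac1{\sqrt B}\sum_{l=1}^Bu(Y_l)+o_P(1)\ \xrightarrow{d}\ N(0,I_\gamma).$$

**Proof.** Write $g=g_B$. Let $\tau$ have density $K$ and be independent of the data. For a function $\varphi$, define its random translate and its smoothed version by

$$\tilde\varphi(y)=\varphi(y-c\tau),\qquad\bar\varphi=\mathbf E\tilde\varphi .$$

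In particular $\mathbf Eg=\bar h$. Expanding the two squares verifies the identity

$$R:=2s(\sqrt g-\bar s)-(g-\bar h)=\mathbf E(\tilde s-s)^2-(\sqrt g-s)^2.\tag{5}$$

Since $us=2\rho$ and $\langle\rho,s\rangle=0$, we obtain the representation

$$4\langle\rho,\sqrt g\rangle=\underbrace{\int_Wu\,(g-\bar h)}_{A_1}+\underbrace{4\langle\rho,\bar s-s\rangle}_{A_2}+\underbrace{4\int_{W^c}\rho\,(\sqrt g-\bar s)}_{A_3}+\underbrace{\int_WuR}_{A_4}.\tag{6}$$

*The linear term.* Put $\psi_B(y)=\mathbf E[(u1_W)(y+c\tau)]$. Then $A_1$ is the centered average of the $\psi_B(Y_l)$. Also $\mathbf Eu(Y_1)=2\langle\rho,s\rangle=0$. Independence, Jensen's inequality and a translation give

$$\mathbf E\Big|\sqrt BA_1-\frac1{\sqrt B}\sum_lu(Y_l)\Big|^2\le\int|\psi_B-u|^2h\le\mathbf E\|1_Wu\tilde s-2\tilde\rho\|_2^2 .$$

The right side tends to zero, because both functions in it converge to $us$ in $L_2(dy\otimes\mathbf P)$. The first converges pointwise and is dominated by $\sqrt M|u|s$, by (M5). The second converges by continuity of translation.

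*The bias.* Translation preserves inner products and $\tau$ is symmetric. Hence, for every $\varphi\in L_2$,

$$\langle\varphi,\bar s-s\rangle=-\tfrac12\mathbf E\langle\tilde\varphi-\varphi,\tilde s-s\rangle .\tag{7}$$

By (2), Lemma 2 and (B2), $|A_2|\le Cc^2\|\rho'\|_2\|s'\|_2=o(B^{-1/2})$.

*The tail.* Since $\bar s^2\le\bar h$, we have $\mathbf E(\sqrt g-\bar s)^2\le2\bar h$. The Cauchy–Schwarz inequality and (M4) give

$$\mathbf E|A_3|^2\le32\|\rho\|_2^2\int_{W^c}\bar h=32\|\rho\|_2^2\,\mathbf P(Y_1+c\tau\notin W)=o(B^{-1}).$$

*The remainder.* For $y\in W$, condition (M5) gives

$$\operatorname{Var}g(y)\le\frac1{Bc}\int K^2(t)h(y-ct)\,dt\le\frac{Ch(y)}{Bc},\qquad|\tilde h-h|=|\tilde w^4-w^4|\le Cw^3|\tilde w-w| .$$

Apply (1) to both squares in (5), and use $\mathbf E(g-h)^2\le\operatorname{Var}g+\mathbf E(\tilde h-h)^2$. On $W$ this yields

$$\mathbf E|R|\le\frac{\mathbf E(\tilde h-h)^2+\mathbf E(g-h)^2}{h}\le\frac C{Bc}+Cs\,\mathbf E(\tilde w-w)^2.\tag{8}$$

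Multiply by $|u|$ and integrate. By the Cauchy–Schwarz inequality, (2), Lemma 2, (M6) and (B2),

$$\mathbf E|A_4|\le\frac C{Bc}\int_W|u|+Cc^2\|\rho\|_2\|w'\|_4^2=o(B^{-1/2}).$$

These four estimates prove the expansion. The Gaussian limit follows from the central limit theorem for i.i.d. vectors.

Finally, each fixed $y$ eventually lies in $W$, so (8) shows that $\mathbf E(g(y)-h(y))^2\to0$. By (1) and dominated convergence,

$$\mathbf E\|\sqrt g-s\|_2^2\le\mathbf E\|g-h\|_1=2\int\mathbf E(h-g)_+\to0 .\qquad\square$$

**Proof of Theorem 1.** We have $I_\gamma=\langle uu^\top s,s\rangle$. As $\gamma\to0$, the first factor converges in $L_2$ by (O1), and the second by Proposition 1. Hence $I_\gamma\to I_0$, and $I_\gamma$ is invertible for small $\gamma$. For each such $\gamma$, Lemma 3 and Lemma 1 with $\varphi=\sqrt{g_{B,\gamma}}$ give

$$\sqrt B(\hat\theta_{B,\gamma}-\theta^*)\xrightarrow{d}N(0,I_\gamma^{-1}).$$

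These Gaussian distribution functions are continuous, and they converge pointwise to that of $G$ as $\gamma\to0$. □

### 3.5. Interchanging the Limits

For the opposite order, we need assumptions only at $\gamma=0$. They are among the primed conditions of [1]. The comparison conditions (O1)–(O2) and (V1)–(V4) of that paper are not used.

**Theorem 2.** *Assume (B1)–(B2), and assume (S), (D1) and (M1)–(M6) for $\gamma=0$. Then, for every $x\in\mathbb R^2$,*

$$\lim_{B\to\infty}\limsup_{\gamma\to0}\Big|\mathbf P\big(\sqrt B(\hat\theta_{B,\gamma}-\theta^*)\le x\big)-\mathbf P(G\le x)\Big|=0.\tag{9}$$

*In particular, the iterated limit of the probabilities is $\mathbf P(G\le x)$ whenever the inner limits exist. If the minimizer at $\gamma=0$ is almost surely unique, then $\hat\theta_{B,\gamma}\to\hat\theta_{B,0}$ in distribution as $\gamma\to0$.*

The statement in [1] presupposes that the inner limits exist. Formula (9) contains that statement and remains meaningful when minimizers are tied.

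**Proof.** Realize the sensing variables for all $\gamma$ on one probability space, with the same observations $X_{jl}$. Let $s$ and $\rho$ refer to $\gamma=0$, and set

$$\varepsilon_B=\|\sqrt{g_{B,0}}-s\|_2,\qquad L_B=4\sqrt B\,I_0^{-1}\langle\rho,\sqrt{g_{B,0}}\rangle .$$

By Lemma 3, $\varepsilon_B\to0$ in probability and $L_B\to G$ in distribution.

Fix $B$. Every sequence $\gamma\to0$ has a subsequence along which the finitely many $r_{jl}$ converge to $1$ almost surely. Along it, $g_{B,\gamma}\to g_{B,0}$ in $L_1$ almost surely, by continuity of translation. By (1) and Proposition 1, the criterion $\|\sqrt{g_{B,\gamma}}-s_{\theta,\gamma}\|_2$ then converges uniformly on $\Theta$ to the continuous criterion at $\gamma=0$. So every limit point of $\hat\theta_{B,\gamma}$ minimizes the latter. As $\Theta$ is compact, this proves the last assertion.

Lemma 1 applies to all these limit points. Fatou's lemma therefore gives, for $\eta>0$,

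$$\limsup_{\gamma\to0}\mathbf P\big(|\sqrt B(\hat\theta_{B,\gamma}-\theta^*)-L_B|>\eta\big)\le\mathbf P(\varepsilon_B\ge\varepsilon_0)+\mathbf P(C\varepsilon_B|L_B|\ge\eta).$$

The right side tends to zero as $B\to\infty$. Outside the event on the left, the event $\{\sqrt B(\hat\theta_{B,\gamma}-\theta^*)\le x\}$ lies between the two events $\{L_B\le x\pm(\eta,\eta)^\top\}$. Letting $B\to\infty$ and then $\eta\to0$ proves (9). □

## 4. Discussion and Extensions

The proofs are complete. The following two remarks concern only the form of the assumptions.

**Remark 1.** *Differentiability in $y$ in (M1) can be replaced by the assumption that $h$ is twice continuously differentiable in $y$.* The conclusions of Lemma 2 about $s$ and $w$ then still hold, as does the bound for $\rho'$ on $|y|\ge1$. Only $A_2$ needs a change. Take a smooth, compactly supported $\chi$ equal to $1$ on $[-1,1]$. Taylor's formula and the symmetry of $K$ give $\langle\chi\rho,\bar s-s\rangle=O(c^2)$. The function $(1-\chi)\rho$ has a derivative in $L_2$, so (7) gives the same bound for it.

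**Remark 2.** *The identifiability in (S) holds automatically for $\gamma=0$ and for all small $\gamma>0$.* At $\gamma=0$ the model is a location-scale family, which is identifiable. In general, write $Y_1=\theta^\top V_\gamma$, where

$$V_\gamma=\Big(\sum_ja_{j1},\ \sum_ja_{j1}Z_j\Big)^\top$$

and the $Z_j$ are i.i.d. with density $f$.

Suppose that $\gamma_n\to0$ and that $\theta_n\ne\theta^*$ gives the same distribution as $\theta^*$ at $\gamma_n$. Proposition 1 forces $\theta_n\to\theta^*$. Along a subsequence, $(\theta_n-\theta^*)/|\theta_n-\theta^*|$ converges to a unit vector $e$. For smooth, compactly supported $\varphi$, the quotients

$$\frac{\varphi(\theta_n^\top V_{\gamma_n})-\varphi(\theta^{*\top}V_{\gamma_n})}{|\theta_n-\theta^*|}$$

have mean zero. They are also uniformly bounded: since $|\sum_ja_{j1}|\le\sqrt J$ and $\sigma$ is bounded below, $V_{\gamma_n}$ is bounded wherever the numerator is nonzero.

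Passing to the limit gives $\mathbf E[\varphi'(\theta^{*\top}V_0)\,e^\top V_0]=0$. The first coordinate of $V_0$ is the constant $\sqrt J$, so $e^\top V_0=\ell(\theta^{*\top}V_0)$ for a nonzero affine function $\ell$. Thus $\ell\,h_{\theta^*,0}$ has distributional derivative zero and is constant almost everywhere. No probability density has this property.

## 5. Concluding Remarks

Both iterated limit theorems follow from the representation (6) at a fixed sensing variance, together with the continuity in Proposition 1. The first order of limits uses in addition only the convergence of the Fisher information. The second uses no regularity of the model at positive sensing variance. We make no claim about the joint limit in $(B,\gamma)$, which [1] also leaves open.
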